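# Exponential Tails in Rating Systems for Finite Games with Bounded-Memory Players

Claude

*Autonomous unpublished manuscript*

Abstract — **A linear rating system predicts that a player rated $x$ points above his opponent wins with probability $\mathrm{wp}(x)$. W. D. Smith proposed in 1994 that every satisfactory $\mathrm{wp}$ has exponential tails. We prove this, up to constant factors, for all games with finitely many positions and moves and all players of bounded memory. Suppose a symmetric curve, rising from 0 to 1, predicts the odds within a bounded factor in leagues whose ratings cover arbitrarily long ranges with bounded gaps. Then its odds are within a bounded factor of logistic odds. This excludes the normal curve and all curves with polynomial tails. Suppose the curve is also continuous, strictly increasing, of positive slope at 0, and exactly consistent with one nontrivial finite-state match format. Then it is exactly logistic, and the format has the same win probabilities as "win by $m$."** *Keywords* — Rating systems, paired comparisons, stochastic games, cocycles, Schröder equation.

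Contents

1 Introduction
2 Finite Games and the Curves that Fit Them
3 A Monotone Patchwork is Nearly Linear
4 Minimatch Consistency
5 Linear and Nonlinear Rating Systems
6 What Cannot be Improved
7 Conclusions
8 References

## 1 Introduction

Elo built his chess ratings [Elo78] on the normal curve of Thurstone and Mosteller [Most51]. Many later systems use the logistic curve $\sigma(x)=1/(1+e^{-x})$ of Zermelo [Zerm29] and of Bradley and Terry [Brad52]. Suitably scaled, the two nearly agree for evenly matched players. They disagree about upsets, whose probability decays like $e^{-cx^2}$ in one case and like $e^{-Qx}$ in the other.

The choice is usually treated as a matter of convenience. Smith [Smit94, §3] argued that the structure of games decides it. His "exponential tail principle" asserts that a linear rating system is satisfactory only if $\mathrm{wp}(x)\sim e^{Qx}$ as $x\to-\infty$.

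### 1.1 *What was known*

Smith verified the principle for his "Markov game models" [Smit94, theorem 7]. There a player is a single parameter and the transition probabilities are homogeneous rational functions of the two parameters, so $\mathrm{wp}$ is a rational function of $e^x$. He also studied Stob's objection [Stob84] that the logistic curve cannot describe both the sets and the matches of tennis. He found that it is consistent with "win by $m$" matches, whereas the curve consistent with best-of-three does not have exponential tails.

There are many other derivations of the logistic curve; see [Yell77] and the survey [Hami23]. They start from an axiom about choices, a statistical criterion, or a particular mechanism. We know of no earlier result that restricts the tails when both the rules and the strategies are arbitrary and the fit is only approximate.

### 1.2 *Sketch of the remainder of this paper*

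In §2 we define "satisfactory" and state theorem 1: the satisfactory curves are exactly those with exponential tails up to constant factors. The definition asks only for an approximate fit, in some games of bounded size, over arbitrarily long ranges of ratings. We then show that the log odds of a finite game form a patchwork of finitely many additive pieces.

§3 is the main step. It shows that a monotone function of the rating difference can be such a patchwork only if it is nearly linear.

§4 settles Stob's objection for satisfactory curves of positive slope and all finite-state match formats. §5 treats another question of Smith's, whether linear systems do as well as nonlinear ones. §6 shows that the constant factors cannot be removed, so the literal form of Smith's principle is false. It also shows that the bounds on size and memory are needed.

## 2 Finite Games and the Curves that Fit Them

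### 2.1 *Games, players and leagues*

A *finite game* has finitely many positions, including a start and two terminal positions, one for each winner. At a nonterminal position the two players independently choose among finitely many moves. The next position is drawn from a distribution that depends on the current position and the two moves. Positions may repeat. The *size* of the game is the number of positions plus the number of moves.

A *player* is an arbitrary table of move probabilities, one distribution for each position and each seat. Alternating play is a special case, and hidden information only restricts which tables occur. Players with a bounded number of memory states are also covered: include both memory states in the position, and let a move specify the mover's next memory state.

A *league* is a set of players such that a game between any two of them ends almost surely, and either may win. Write $O(a,b)$ for the odds that $a$, in the first seat, beats $b$.

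For example, in Smith's "WM game" each player repeatedly makes a right or a wrong move. The first time the moves differ, the right one wins. If a player rated $R$ moves rightly with probability $\sigma(QR)$, then $O(a,b)=e^{Q(R_a-R_b)}$.

### 2.2 *Satisfactory curves*

A *win curve* is a nondecreasing function $\mathrm{wp}:\mathbf R\to(0,1)$ with $\mathrm{wp}(x)+\mathrm{wp}(-x)=1$ and $\mathrm{wp}(+\infty)=1$. It need not be continuous. Its odds are $\omega(x)=\mathrm{wp}(x)/\mathrm{wp}(-x)$.

**Definition:** Let $M\ge1$ and $d>0$. A win curve *fits* a league *with tolerance* $(M,d)$ if the players can be given real ratings such that, for all $a\ne b$,

$$M^{-1}\omega(R_a-R_b-d)\le O(a,b)\le M\,\omega(R_a-R_b+d).\tag{1}$$

The fit has *depth* $L$ if, in some interval of length $L$, every closed subinterval of length $d$ contains a rating. The curve is *satisfactory* if, with one fixed tolerance, it has fits of every depth in finite games of bounded size.

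The league, the rules and the chance probabilities may all change with the depth. No regularity is assumed in the way a player's table depends on his rating.

**Theorem 1 (Exponential tail principle)** *A win curve is satisfactory if and only if there is a $Q>0$ such that*

$$\log\omega(x)-Qx\quad\text{is bounded on }\mathbf R.\tag{2}$$

*Equivalently, $c_1e^{Qx}\le\mathrm{wp}(x)\le c_2e^{Qx}$ for all $x\le0$, with positive constants $c_1,c_2$.*

A curve obeying (EQ 2) fits the WM league above, which proves the "if" part. The converse occupies the rest of §2 and §3.

### 2.3 *The log odds are a patchwork*

**Lemma 2** *For each bound on the size there is an integer $n$ with the following property. Every league in a game within that bound carries real functions $u_c,v_c$, $1\le c\le n^2$, such that for each pair $a\neq b$ some $c$ satisfies*

$$|\log O(a,b)-v_c(a)+u_c(b)|\le\log n.\tag{3}$$

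**Proof.** Two players define a Markov chain $P$ on the positions reachable from the start. It is absorbed almost surely from each of them. Call a *forest* any choice of a successor $z'$ for each reachable nonterminal position $z$ that creates no cycle, and give it weight $\prod_zP(z,z')$. The forest formula [Frei84, ch. 6, §3] says that the probability of ending at a given terminal position is proportional to the total weight of the forests in which the path from the start leads there.

Each $P(z,z')$ is bilinear in the two tables, with nonnegative coefficients. The reachable set depends only on which entries of the two tables vanish. Expand the weights, multiply by the indicators of the two vanishing patterns, and sum over the patterns. This gives

$$O(a,b)=\frac{\sum_{i=1}^n\alpha_i(a)\beta_i(b)}{\sum_{j=1}^n\gamma_j(a)\delta_j(b)},\tag{4}$$

where all factors are nonnegative, both sums are positive, and $n$ depends only on the size bound.

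For $c=(i,j)$ put $v_c=\log(\alpha_i/\gamma_j)$ and $u_c=\log(\delta_j/\beta_i)$, with value 0 wherever a factor vanishes. Given $a,b$, let $i$ and $j$ index the largest terms of the two sums. Each sum lies between its largest term and $n$ times that term, so (EQ 3) holds. □

### 2.4 *Reduction to a coloring problem*

**Theorem 3** *Let $\varphi:\mathbf Z\to\mathbf R$ be nondecreasing, and fix $k\geq1$ and $C\ge0$. Suppose that for every $L$ there are real functions $u_c,v_c$ on $\{1,\dots,L\}$, $1\le c\le k$, and a coloring $\chi(s,t)\in\{1,\dots,k\}$ of the pairs $1\le s<t\le L$, such that*

$$\varphi(t-s-1)-C\le v_c(t)-u_c(s)\le\varphi(t-s+1)+C\quad\text{when }c=\chi(s,t).\tag{5}$$

*Then for some $\lambda\ge0$, the function $\varphi(x)-\lambda x$ is bounded on $x\ge0$.*

With one color this is a variant of the classical stability of Cauchy's equation [Hyer41]. The difficulty is that the color classes are arbitrary and need not respect translation.

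**Proof of theorem 1 from theorem 3.** Let $\mathrm{wp}$ be satisfactory and put $\varphi(x)=\log\omega(2dx)$. In a sufficiently deep fit, after translating the ratings, we can choose players $1,\dots,L$ with $R_j\in[2dj,\,2dj+d]$. By (EQ 1),

$$\varphi(t-s-1)-\log M\le\log O(t,s)\le\varphi(t-s+1)+\log M.$$

Lemma 2 gives (EQ 5) with $k=n^2$ and $C=\log(Mn)$. Hence $\varphi(x)=\lambda x+O(1)$ for integers $x\geq0$, and $\lambda>0$ because $\varphi(x)\to\infty$. Since $\log\omega$ is monotone and odd, (EQ 2) holds with $Q=\lambda/(2d)$. □

## 3 A Monotone Patchwork is Nearly Linear

We now prove theorem 3. We first show that $\varphi$ looks linear when viewed from a typical distant point. That is not enough, since $\log x$ also looks linear from far away. We then show that the same finitely many functions $v_c$ must carry all these distant lines, which forces infinitely many of them to coincide up to bounded error.

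Densities of sets of integers are measured along $1,2,3,\dots$. A sequence $(a_h)$ is *nearly bounded* if the upper density of $\{h:|a_h|>K\}$ tends to 0 as $K\to\infty$. Such sequences form a vector space. By the ergodic theorem, a stationary real random sequence is almost surely nearly bounded. Events below of the form "there is a real $\lambda$ such that..." are projections of Borel sets, and so are universally measurable.

### 3.1 *Making the coloring stationary*

We use the averaging device of Furstenberg [Furs77]. For each $L$ record the colors and the differences

$$U_c(s,s')=u_c(s')-u_c(s),\qquad V_c(t,t')=v_c(t')-v_c(t).$$

Move the origin to a uniformly random point of $\{1,\dots,L\}$, and fill undefined entries arbitrarily. If differences may take values in $[-\infty,\infty]$, these arrays lie in a compact metrizable space. A subsequence therefore converges in law, as $L\to\infty$, to a random array $(\chi,U,V)$ indexed by the integers. Its law is invariant under simultaneous translation of all indices.

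Each instance of the following conditions is closed and involves finitely many entries, so all of them hold almost surely in the limit. First, whenever the two terms on the right are finite,

$$V_c(t,t')=V_c(t,t'')-V_c(t',t'').\tag{6}$$

Second, if $\chi(s,t)=\chi(s,t')=c$, then

$$\varphi(t'-s-1)-\varphi(t-s+1)-2C\le V_c(t,t')\le\varphi(t'-s+1)-\varphi(t-s-1)+2C.\tag{7}$$

Third, if $\chi(s,t)=\chi(s',t)=c$, then

$$\varphi(t-s-1)-\varphi(t-s'+1)-2C\le U_c(s,s')\le\varphi(t-s+1)-\varphi(t-s'-1)+2C.\tag{8}$$

### 3.2 *The view from far away*

The next lemma, and the use of two independent copies after it, come from the theory of tight cocycles [Schm77] [Moor80] [Aaro00]. We include the proofs.

**Lemma 4** *Let $T$ preserve a probability measure, let $z$ be a real measurable function, and put $Z_h=\sum_{j=0}^{h-1}z\circ T^j$. Let $E$ be the invariant event that $\{h:|Z_h|\le K\}$ has positive upper density for some $K$. Then there is a real measurable $g$ such that $Z_h=g-g\circ T^h$ almost surely on $E$. In particular, $(Z_h)$ is nearly bounded almost surely on $E$.*

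**Proof.** The map $(y,r)\mapsto(Ty,\,r-z(y))$ preserves the product of the given measure with Lebesgue measure. By Birkhoff's theorem for $\sigma$-finite measures, the density $F(y,r)$ of $\{h:|r-Z_h(y)|\le1\}$ exists for almost all $(y,r)$. It satisfies $F(Ty,r-z(y))=F(y,r)$, and Fatou's lemma gives $\int F(y,r)\,dr\le2$.

For $y\in E$, some unit interval is visited by $Z_h(y)$ with positive upper density. So $F(y,r)\,dr$ is a nonzero finite measure for almost every $y\in E$. Let $g(y)$ be its least median, and put $g=0$ elsewhere. Then $g(Ty)=g(y)-z(y)$ almost surely on $E$. □

Define the increments of $\varphi$ seen from $x$ by

$$\xi^x_j=\varphi(x+j+1)-\varphi(x+j),\qquad j\in\mathbf Z.$$

Let $Y\subset[0,\infty]^{\mathbf Z}$ be the set of limit points of $\xi^x$ as $x\to+\infty$. It is compact and invariant under the shift $T$. For $\xi\in Y$ write $D_h(\xi)=\xi_0+\dots+\xi_{h-1}$.

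**Lemma 5** *Let $\nu$ be a shift-invariant probability measure on $Y$. For $\nu$-almost every $\xi$, all entries of $\xi$ are finite, and $(D_h-\lambda h)$ is nearly bounded for some real $\lambda$.*

**Proof.** By ergodic decomposition we may assume that $\nu$ is ergodic.

*Step 1: $D_h$ is partly concentrated for many $h$.* For $h\ge2$ and real $r$, let $A(h,r)$ be the closed set of sequences with

$$\xi_1+\dots+\xi_{h-2}\le r+2C,\qquad \xi_{-1}+\dots+\xi_h\ge r-2C.\tag{9}$$

Fix one sample of the array that obeys (EQ 8), and take any even integers $s_0<\dots<s_k$. For each $t>s_k$ there are $a<b$ and $c$ with $\chi(s_a,t)=\chi(s_b,t)=c$. By (EQ 8), $U_c(s_a,s_b)$ is then finite, and

$$\xi^{t-s_b}\in A\big(s_b-s_a,\;U_c(s_a,s_b)\big).$$

There are at most $k^3$ triples $(a,b,c)$. So $Y$ is covered by at most $k^3$ translates of these closed sets, and one of them has measure at least $k^{-3}$.

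Let $H$ be the set of $h\ge2$ such that $\nu(A(h,r_h))\ge k^{-3}$ for some real $r_h$. We have shown that any $k+1$ even integers have a difference in $H$. A maximal set $S$ of even integers with no difference in $H$ is therefore finite, and $S+H$ contains all large even integers. Thus $H$ has positive lower density.

As $H$ is infinite, (EQ 9) shows that with probability at least $k^{-3}$ all $\xi_j$ with $j\ge1$ are finite. By ergodicity, all entries are finite almost surely. Choose $K_0$ with $\nu(\xi_0>K_0)\le k^{-3}/8$. Discarding the events on which one of $\xi_{-1},\xi_0,\xi_{h-1},\xi_h$ exceeds $K_0$, we get

$$\nu\big(|D_h-r_h|\le2C+2K_0\big)\ge k^{-3}/2\qquad(h\in H).\tag{10}$$

*Step 2: from partial to full concentration.* Take independent samples $\xi,\xi'$, and put $Z_h=D_h(\xi)-D_h(\xi')$. For $h\in H$, (EQ 10) shows that $|Z_h|\le4C+4K_0$ with probability at least $k^{-6}/4$. By the reverse Fatou lemma, the event $E$ of lemma 4, for $T\times T$, has positive probability.

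Call two finite-valued sequences $\xi,\xi'$ equivalent if $(Z_h)$ is nearly bounded. This is a Borel equivalence relation. By lemma 4 and Fubini's theorem, one class has positive measure. Almost every $\xi$ is equivalent to $T\xi$, because

$$D_h(T\xi)-D_h(\xi)=\xi_h-\xi_0.$$

So that class is invariant up to a null set, and by ergodicity it has measure 1. Hence $E$ has probability 1, and $Z_h=g-g\circ(T\times T)^h$ almost surely. Consequently there is a $K$ with $\mathrm{Prob}(|Z_h|>K)<1/6$ for every $h$.

Let $m_h$ be a median of $D_h$. By independence,

$$\nu(|D_h-m_h|>K)\le2\,\mathrm{Prob}(|Z_h|>K)<1/3.\tag{11}$$

*Step 3: the medians are nearly linear.* We have $D_{h+h'}=D_h+D_{h'}\circ T^h$. By (EQ 11), with positive probability all three terms are within $K$ of their medians. Therefore $|m_{h+h'}-m_h-m_{h'}|\le3K$.

Fekete's lemma, applied to the subadditive sequences $3K\pm m_h$, gives a real $\lambda$ with $|m_h-\lambda h|\le3K$. So $|D_h-\lambda h|\le4K$ with probability at least $2/3$, for every $h$. The event $E$ of lemma 4 for $z=\xi_0-\lambda$ thus has positive probability, and by ergodicity it has probability 1. Lemma 4 finishes the proof. □

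### 3.3 *One line through infinitely many windows*

A *window sequence* is a sequence of finite intervals $W_n\subset\mathbf Z$ whose lengths and left endpoints both tend to $+\infty$.

**Lemma 6** *For every window sequence there are real numbers $\lambda,B$ and, for infinitely many $n$, points $x_n\in W_n$ such that*

$$\varphi(x_n-1)-B\le\lambda x_n\le\varphi(x_n+1)+B.\tag{12}$$

**Proof.** For a color $c$ and a positive integer $K$, say that an integer $t$ is *$(c,K)$-regular* for an array $V$ if, for some real $\lambda$, the set

$$\{t':|V_c(t,t')-\lambda(t'-t)|\le K\}\tag{13}$$

has lower density at least $1/K$.

*Step 1: regularity in the limit.* Let $X_n$ be uniform on $W_n$ and independent of the array of §3.1. Put $\chi(0,t)=1$ for $t\le0$, and consider the triple

$$\big(\chi(0,X_n+t)\big)_t,\qquad\big(V_c(X_n+t,X_n+t')\big)_{c,t,t'},\qquad\xi^{X_n}.$$

Pass to a subsequence along which it converges in law, to $(\chi^*,V^*,\xi)$. The limit is stationary because $|W_n|\to\infty$. Also $\xi\in Y$ almost surely, so lemma 5 applies to it.

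Put $c=\chi^*(0)$. By the ergodic theorem, the set of $t\geq1$ with $\chi^*(t)=c$ has positive density almost surely. For these $t$, passing to the limit in (EQ 7) gives

$$|V^*_c(0,t)-D_t(\xi)|\le2C+\xi_{-1}+\xi_0+\xi_{t-1}+\xi_t.$$

The right side is nearly bounded in $t$, and so is $D_t-\lambda t$ for some $\lambda$. Hence, almost surely, 0 is $(\chi^*(0),K)$-regular for $V^*$ for all large $K$. Fix a nonrandom $K$ for which this event has probability greater than $1/2$.

*Step 2: regularity before the limit.* Regularity is not an open condition, so convergence in law does not suffice. But the second member of the triple has exactly the law $\mu$ of $V$, for every $n$.

Let $\mu_{n,c}(A)$ be the probability that this member lies in $A$ and that $\chi(0,X_n)=c$. The measures $\mu_{n,c}$ converge weakly, and they and their limit are all dominated by $\mu$. Approximating indicators in $L^1(\mu)$ by continuous functions shows that they converge on every $\mu$-measurable set.

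So, for large $n$ in the subsequence, $X_n$ is $(\chi(0,X_n),K)$-regular for $V$ with probability greater than $1/2$. Choose a nonrandom $x_n\in W_n$ with the same property. By the reverse Fatou lemma, with probability at least $1/2$ infinitely many $x_n$ are $(\chi(0,x_n),K)$-regular. Fix such a sample obeying (EQ 6) and (EQ 7). Keep infinitely many of these $n$ for which $\chi(0,x_n)$ is the same color $c$.

*Step 3: the lines coincide.* Let $\lambda_n$ be the slope, and $N_n$ the set (EQ 13), that witness the regularity of $x_n$. Each $N_n$ has lower density at least $1/K$, so at most $K$ of them can have pairwise finite intersections. Taking a maximal such family, we find an index $m$ for which $N_m\cap N_n$ is infinite for infinitely many $n$.

For $t\in N_m\cap N_n$, (EQ 6) gives

$$|V_c(x_m,x_n)-\lambda_m(t-x_m)+\lambda_n(t-x_n)|\le2K.$$

Since this holds for infinitely many $t$, we have $\lambda_n=\lambda_m$ and

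$$|V_c(x_m,x_n)-\lambda_m(x_n-x_m)|\le2K.$$

Now apply (EQ 7) with $s=0$, $t=x_m$ and $t'=x_n$. It gives (EQ 12) with $\lambda=\lambda_m$ and a constant $B$ independent of $n$. □

### 3.4 *End of the proof*

**Proof of theorem 3.** Lemma 6 forbids the following behavior:

> (∗) For some real $\lambda$ and some window sequence, uniformly for $x\in W_n$, we have $\varphi(x)/x\to\lambda$, while $\varphi(x)-\lambda x$ tends to $+\infty$ or tends to $-\infty$.

Indeed, apply the lemma to these windows with their endpoints removed. The slope in (EQ 12) must equal $\lambda$, and then (EQ 12) contradicts either infinite limit.

First we show that $\varphi(x)/x$ converges. Its lower limit is nonnegative by monotonicity. Suppose some $\lambda>0$ lies strictly between the lower and upper limits. Choose $y_n\to\infty$ with $\varphi(y_n)<\lambda y_n$. Let $z_n$ be the largest positive integer below $y_n$ with

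$$\varphi(z_n)>\lambda z_n+\sqrt{z_n}.$$

It exists for large $n$, and $z_n\to\infty$. Since $\varphi(z_n)\le\varphi(y_n)$, we have $y_n-z_n>\sqrt{z_n}/\lambda$. On the window $z_n<x\le z_n+\sqrt{z_n}/(2\lambda)$, monotonicity and the maximality of $z_n$ give

$$\tfrac12\sqrt{z_n}\le\varphi(x)-\lambda x\le\sqrt x.$$

This is (∗), a contradiction. So $\varphi(x)/x$ has a limit $\lambda\in[0,\infty]$, and (EQ 12) shows that it is finite.

Now put $\psi(x)=\varphi(x)-\lambda x$, and suppose $M_n=|\psi(z_n)|\to\infty$ along some sequence $z_n\to\infty$. We may assume that the signs of $\psi(z_n)$ all agree. Note that $M_n=o(z_n)$, and that $\psi$ falls by at most $\lambda$ in one step.

If the signs are positive, then $\psi\ge M_n/2$ on a window of length $M_n/(2\lambda+2)$ starting at $z_n$. If they are negative, then $\psi\le-M_n/2$ on a window of that length ending at $z_n$. Either case is (∗). Hence $\psi$ is bounded on $x\ge0$. □

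## 4 Minimatch Consistency

A *finite-state match format* is a finite automaton, possibly with chance moves, that reads the results of independent games between two players. It must halt almost surely and name a winner whenever the first player's chance $p$ of winning a game lies in $(0,1)$. His chance $f(p)$ of winning the match is then a rational function of $p$, by Cramer's rule. (Conversely, such automata produce all rational functions $(0,1)\to(0,1)$ with rational coefficients [Moss05].)

We require that $f(p)>1/2$ when $p>1/2$, and call the format *nontrivial* if $f$ is not the identity. A win curve is *consistent* with the format if players can be given match ratings $r(s)$ such that

$$f(\mathrm{wp}(s-t))=\mathrm{wp}(r(s)-r(t))\qquad\text{for all real }s,t.\tag{14}$$

**Theorem 7** *Let $\mathrm{wp}$ be a satisfactory win curve that is continuous and strictly increasing, with a finite derivative $\mathrm{wp}'(0)>0$. If it is consistent with some nontrivial finite-state match format, then*

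$$\mathrm{wp}(x)=\frac1{1+e^{-Qx}},\qquad f(p)=\frac{p^m}{p^m+(1-p)^m}\tag{15}$$

*for some $Q>0$ and some integer $m\ge2$.*

This $f$ belongs to the match won by the first player to lead by $m$ games. Smith showed that the pair (EQ 15) is indeed consistent [Smit94, §3.7].

We use two classical facts about a rational function $f$ [Miln06, §§8–9].

- *Koenigs–Poincaré.* If $f(p_0)=p_0$ and $f'(p_0)=m>1$, then for each $a\ne0$ there is a function $P$, meromorphic on $\mathbf C$, with $P(0)=p_0$, $P'(0)=a$ and $P(mx)=f(P(x))$.
- *Böttcher.* If $f$ is real and $f(p)=cp^m+O(p^{m+1})$ with $c>0$ and $m\ge2$, then there is a real analytic $\beta$ near 0 with $\beta(0)=0$, $\beta'(0)>0$ and $\beta(f(p))=\beta(p)^m$.

Comparing these two coordinates is a standard way to study the growth of $P$; see [Derf08] for polynomials.

**Proof.** By (EQ 14), the continuous function $\mathrm{wp}^{-1}\circ f\circ\mathrm{wp}$ is additive. Hence

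$$f(\mathrm{wp}(x))=\mathrm{wp}(\kappa x)\tag{16}$$

for some $\kappa>0$. It follows that $f(1-p)=1-f(p)$, and that $f$ vanishes at 0 to some integer order $m\ge1$.

By theorem 1, as $x\to-\infty$ the two sides of (EQ 16) are comparable to $e^{mQx}$ and $e^{\kappa Qx}$. So $\kappa=m$, and $m\ge2$ because the format is nontrivial. Differentiating (EQ 16) at 0 gives $f'(1/2)=m$.

Take the function $P$ with $p_0=1/2$ and $a=\mathrm{wp}'(0)$. For small real $x$, the function $J=P^{-1}\circ\mathrm{wp}$ obeys $J(x)=m^nJ(x/m^n)$ for all $n\geq0$, and $J'(0)=1$. So $J(x)=x$. Thus $\mathrm{wp}=P$ near 0, and (EQ 16) extends this equality to all of $\mathbf R$.

For large negative $x$ put

$$\ell(x)=\log\beta(\mathrm{wp}(x))-Qx.$$

Theorem 1 says that $\ell$ is bounded, while (EQ 16) says that $\ell(mx)=m\,\ell(x)$. So $\ell=0$. By analytic continuation, $P(x)=\beta^{-1}(e^{Qx})$ on a left half-plane, and $P$ has period $2\pi i/Q$ on all of $\mathbf C$.

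Therefore $P(x)=G(e^{Qx})$, where $G$ is meromorphic on $\mathbf C\setminus\{0\}$ and equals $\beta^{-1}$ near 0. The identity $P(x)+P(-x)=1$ gives $G(1/z)=1-G(z)$, so $G$ is also holomorphic at infinity. Thus $G$ is a nonconstant rational function, and $G(z^m)=f(G(z))$. Comparing degrees gives $\deg f=m$.

Now $f/(1-f)$ has degree $m$, a zero of order $m$ at 0, a pole of order $m$ at 1, and the value 1 at $1/2$. So it equals $(p/(1-p))^m$, which is the second half of (EQ 15). Finally (EQ 16) becomes $\log\omega(mx)=m\log\omega(x)$. The bounded function $\log\omega(x)-Qx$ obeys the same equation, so it vanishes. □

**Remark.** Theorem 7 excludes every nontrivial format of bounded length, since its $f$ is a polynomial. It excludes the scoring of a tennis game, where $f(p)\sim15p^4$ as $p\to0$.

It also handles formats that pass Smith's test of comparing tail exponents. Play best-of-three with probability $2/3$, and win-by-three otherwise. Then $f'(1/2)=2$ and $f$ has a double zero at 0, so the exponents match. Even so, no curve as in theorem 7 is consistent with this format.

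## 5 Linear and Nonlinear Rating Systems

Smith could not justify the assumption that linear systems do about as well as nonlinear ones [Smit94, §2.4]. Theorem 1 gives a test for when a linear system fits.

Call a league *symmetric* if $O(a,b)O(b,a)=1$ for all $a\ne b$. Call it *connected* if, for some constant $\Lambda$, any two players are joined by a finite chain of players in which successive odds lie in $[1/\Lambda,\Lambda]$.

**Theorem 8** *For a symmetric connected league in a finite game, the following are equivalent.*

1. *Some win curve fits the league, with some tolerance.*
2. *The logistic curve fits the league, with some tolerance.*
3. *The logarithm of $O(a,b)O(b,c)O(c,a)$ is bounded over all triples of distinct players.*

**Proof.** Assume 1. If the ratings are bounded, so are the log odds, and 2 holds with all ratings zero. Suppose they are unbounded. By (EQ 1) and $\omega(+\infty)=\infty$, successive players in a chain have ratings within some fixed distance, and we may enlarge $d$ to exceed it. Chains between players of very different ratings then give fits of every depth. Theorem 1 and (EQ 1) yield $\log O(a,b)=Q(R_a-R_b)+O(1)$, which is 2.

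Clearly 2 implies 1 and 3. Given 3, fix a player $o$ and put $R_o=0$ and $R_a=\log O(a,o)$ for $a\neq o$. This gives 2. □

The test can fail in a very simple game. Let a fair coin select one of two WM games, which test different skills. Put $w(s)=\sqrt{1+s^2}$. Let player $s\in\mathbf R$ move rightly with probability $\sigma(2s+w(s))$ in the first game and $\sigma(2s-w(s))$ in the second. He beats player $t$ with probability

$$\tfrac12\sigma\big(2(s-t)+w(s)-w(t)\big)+\tfrac12\sigma\big(2(s-t)-w(s)+w(t)\big).\tag{17}$$

This is an exact nonlinear rating system, analytic and strictly monotone in each argument. The league is symmetric and connected. For $s>t$,

$$\log O(s,t)=2(s-t)-|w(s)-w(t)|+O(1).$$

So for the triple $(N,0,-N)$ the logarithm in condition 3 equals $-2N+O(1)$. No linear system fits this league, whatever its curve, ratings and tolerance.

Earlier examples are of different kinds. Smith's theorem 2 excludes exact linearization of a particular formula, and [Shah17] gives monotone tables that linear models approximate poorly in mean square.

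## 6 What Cannot be Improved

### 6.1 *The constant factors are needed, even for an exact fit*

Consider a game with one nonterminal position and eight moves, "attack $i$" and "expose $i$" for $i=1,\dots,4$. A player who attacks $i$ while his opponent exposes $i$ wins. Otherwise the position repeats. Put

$$\alpha(s)=(1+\sin s,\ 1-\sin s,\ 1+\cos s,\ 1-\cos s),$$
$$\beta(s)=(1+\cos s,\ 1-\cos s,\ 1-\sin s,\ 1+\sin s).$$

Let player $s$ choose his move with probability proportional to its weight, which is $e^s\alpha_i(s)$ for "attack $i$" and $e^{-s}\beta_i(s)$ for "expose $i$." Since $\sum_i\alpha_i(s)\beta_i(t)=4+2\sin(s-t)$, we have exactly $O(s,t)=\omega(s-t)$, where

$$\omega(x)=e^{2x}\,\frac{2+\sin x}{2-\sin x}.\tag{18}$$

Here $(\log\omega)'=2+4\cos x/(3+\cos^2x)\ge1$. So this is a perfect linear rating system in Smith's sense, with an analytic curve of positive slope. But $e^{-2x}\mathrm{wp}(x)$ has lower limit $1/3$ and upper limit 3 as $x\to-\infty$. Thus (EQ 2) cannot be strengthened to $\mathrm{wp}(x)\sim c\,e^{Qx}$.

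### 6.2 *Size and memory must be bounded*

Any curve fits any finite list of ratings exactly if the game may grow with the list: the players announce their names and chance decides.

Unbounded memory defeats the theorem even in the WM game. Let a player rated $R$ privately draw a normal variable $X$ with mean $R$ and variance 1. He then plays the binary digits of $\sigma(X)$, with 1 meaning a right move. The larger $X$ wins, so the normal curve is exact.

### 6.3 *Depth*

Theorem 1 concerns arbitrarily deep leagues, and its proof gives no bound on the depth at which an unsatisfactory curve must fail. For the normal curve, a direct argument bounds the depth by $O(k^4)$ at fixed tolerance, where $k=n^2$ comes from lemma 2.

Indeed, we may assume $\log k\le L$. Then (EQ 5) reads $v_c(t)-u_c(s)=a(t-s)^2+O(L)$ with $a>0$. So a rectangle $s<s'<t<t'$ whose four pairs have one color satisfies $(s'-s)(t'-t)=O(L)$.

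Choose $N\asymp\sqrt L$ rows in the lower half of $\{1,\dots,L\}$ and $N$ columns in the upper half, spaced widely enough to contain no such rectangle. Each column has at least $N^2/(2k)-N/2$ pairs of rows of equal color. Each pair of rows can share a given color in at most one column. Hence $N\le k^2+k$, and $L=O(k^4)$.

## 7 Conclusions

For finite games and players of bounded memory, Smith's exponential tail principle holds once it is read up to constant factors. In a symmetric connected league, a designer who wants the odds within a bounded factor gains nothing by leaving the logistic curve: if it fails, every linear system fails.

If the designer also wants one satisfactory curve of positive slope to serve exactly for both games and finite-state matches, only the scale and the winning margin remain free. The curve must be logistic, and a nontrivial match must have the win probabilities of "win by $m$."

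These results do not say which curve best fits a given league of limited depth. Nor do they identify which of the satisfactory curves can be exact.
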